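# A Shorter Road to the Entity Resolution OASIS: Consistency from Bernoulli's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The OASIS algorithm of Marchant and Rubinstein estimates the F-measure of an entity resolution (ER) system from adaptively chosen labels. Its main guarantee is consistency. Existing proofs bound second moments, invoke a strong law of large numbers for dependent variables, and pass to the limit in a ratio. This paper gives a direct proof that needs none of these steps. A large estimation error forces one of two weighted sums to have the wrong sign, and Bernoulli's inequality shows that a wrong sign is exponentially unlikely. The argument covers arbitrary pools, noisy oracles and every rule for adapting the $\varepsilon$-greedy sampler, and it yields almost sure convergence.

## 1. Introduction

Matching record pairs are rare in ER, so labels drawn uniformly at random say little about precision or recall. OASIS [9] directs queries towards informative pairs and corrects for this with importance weights. Its main theorem [9, Theorem 3] states that the resulting estimate converges in probability to the true F-measure. Two features complicate the proof: each query depends on all earlier labels, and the estimate is a ratio.

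Three routes to the theorem are available. (i) The original proof derives a strong law for history-dependent sequences from a theorem of Petrov, verifies moment conditions for the numerator and denominator, and applies Slutsky's theorem. (ii) A later proof [10, Theorem 1], the simplest published one known to us, obtains almost sure convergence from the martingale strong law and the continuous mapping theorem. (iii) A routine shortcut replaces the strong law by Chebyshev's inequality. This keeps the moment bounds, the covariance calculation and the limit of a ratio, and gives up almost sure convergence.

Our route uses only two properties of the weights: they remove bias, and they are at most $1/\varepsilon$. We place each weight in an exponent. Bernoulli's inequality bounds the resulting power by an expression affine in the weight, and the conditional mean of that expression is the same for every sampling history.

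**Contributions.**

1) A self-contained proof that OASIS is consistent, both in probability and almost surely, using no variance calculation and no limit theorem (Section 4); and

2) Two supplements that this proof does not need: an explicit error bound, and a short derivation of the auxiliary theorems of [9] on unbounded weights (Section 5).

## 2. Background

We first recall the quantity being estimated and the algorithm that estimates it.

### 2.1 The F-measure

Let $P$ be a pool of record pairs with a probability distribution $p$. Usually $P$ is finite and $p$ is uniform, but we assume neither. The ER system predicts a label $\hat\ell(z)\in\{0,1\}$ for each $z\in P$. When queried at $z$, the oracle returns $\ell=1$ with probability $p(1|z)$ and $\ell=0$ otherwise, regardless of earlier queries.

Write $x=(z,\ell)$, and let $\mathrm E_p$ denote expectation when $z\sim p$ and $\ell$ is the oracle's answer. For a fixed $\alpha\in[0,1]$, put

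$$
f_{\rm num}(x)=\ell\,\hat\ell(z),\qquad f_{\rm den}(x)=\alpha\hat\ell(z)+(1-\alpha)\ell .
$$

**Definition 1 (F-measure).** With $\mu=\mathrm E_p[f_{\rm den}]$, the *F-measure* is $F_\alpha=\mathrm E_p[f_{\rm num}]/\mu$.

Precision and recall are the cases $\alpha=1$ and $\alpha=0$. We assume $\mu>0$ throughout, since otherwise the F-measure is undefined. In [9], $F_\alpha$ is introduced as the limit of the sample F-measure under passive (i.i.d.) sampling. Remark 1 shows that the two definitions agree.

### 2.2 The OASIS algorithm

OASIS partitions $P$ into strata $P_1,\dots,P_K$ of masses $\omega_k=p(P_k)>0$ and fixes $0<\varepsilon\le1$. Iteration $t$ has three steps.

(i) Compute a probability vector $\boldsymbol v^{\star(t)}$ from the history, and set

$$
v_k^{(t)}=\varepsilon\omega_k+(1-\varepsilon)v_k^{\star(t)}. \tag{1}
$$

(ii) Draw a stratum $k$ according to $\boldsymbol v^{(t)}$, draw $z_t$ from $p$ conditioned on $P_k$, and query its label $\ell_t$.

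(iii) Record $x_t=(z_t,\ell_t)$ and the weight $w_t=\omega_k/v_k^{(t)}$.

After $T$ iterations the output is

$$
\hat F_\alpha^{(T)}=\frac{S_T(f_{\rm num})}{S_T(f_{\rm den})},\qquad\text{where}\quad S_T(g)=\sum_{t=1}^T w_t\,g(x_t). \tag{2}
$$

In [9], $\boldsymbol v^{\star(t)}$ comes from a beta–Bernoulli model of the oracle and the current estimate. We allow any rule, which also covers any convention for iterations at which the current estimate is $0/0$.

## 3. Problem formulation

Let $\mathcal F_t$ denote the history of the first $t$ iterations, including their samples and weights. We isolate the properties of the sampler that the proof will use.

**Definition 2 ($\varepsilon$-safe sampler).** For $0<\varepsilon\le1$, a sequence $(x_t,w_t)_{t\ge1}$ is *$\varepsilon$-safe* if, for every $t$:

(A) $\mathrm E[w_t\,g(x_t)\mid\mathcal F_{t-1}]=\mathrm E_p[g]$ for every bounded measurable $g$; and

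(B) $0\le\varepsilon w_t\le1$.

For $\delta>0$, let $B_T(\delta)$ be the event that $\hat F^{(T)}_\alpha$ is undefined or that $|\hat F^{(T)}_\alpha-F_\alpha|\ge\delta$. The estimator is *consistent* if $\Pr[B_T(\delta)]\to0$ for every $\delta>0$.

**Challenge: Dependent samples.** Property (A) determines the mean of expressions that are affine in $w_t$. The rest of the conditional distribution of $(x_t,w_t)$ may change with the history.

**Approach: An affine upper bound.** For $u>0$, the convex function $\theta\mapsto u^\theta$ lies below its chord on $[0,1]$. This is Bernoulli's inequality:

$$
u^\theta\le1+\theta(u-1),\qquad 0\le\theta\le1. \tag{3}
$$

Property (B) lets us take $\theta=\varepsilon w_t$, and property (A) then gives the mean of the right-hand side.

## 4. Consistency of OASIS

This section contains the whole proof. We treat a single weighted sum, then the F-measure estimator, and finally OASIS.

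### 4.1 The sign of a weighted sum

**Lemma 1.** *Let the sampler be $\varepsilon$-safe, and let $h$ be a bounded measurable function with $\mathrm E_p[h]<0$. Then there is $\rho\in(0,1)$ such that $\Pr[S_T(h)\ge0]\le\rho^T$ for all $T\ge1$.*

*Proof.* The function $\lambda\mapsto\mathrm E_p[e^{\lambda h}]$ equals $1$ at $\lambda=0$, where its derivative is $\mathrm E_p[h]<0$. We may therefore fix $\lambda>0$ such that $u=e^{\lambda h}$ satisfies $\mathrm E_p[u]<1$. By (B), (3) and (A),

$$
\begin{aligned}
\mathrm E\big[u(x_t)^{\varepsilon w_t}\mid\mathcal F_{t-1}\big]
&\le 1+\varepsilon\,\mathrm E\big[w_t\,(u(x_t)-1)\mid\mathcal F_{t-1}\big]\\
&=1+\varepsilon\,(\mathrm E_p[u]-1)=:\rho\in(0,1).
\end{aligned}\tag{4}
$$

Conditioning on one iteration at a time, the product

$$
\prod_{t=1}^T u(x_t)^{\varepsilon w_t}=e^{\lambda\varepsilon S_T(h)}
$$

has mean at most $\rho^T$. It is positive, and it is at least $1$ whenever $S_T(h)\ge0$. Markov's inequality gives the claim. ∎

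### 4.2 The F-measure estimator

The accuracy of the ratio (2) is decided by two such signs.

**Theorem 1.** *Let the sampler be $\varepsilon$-safe. For each $\delta>0$ there is $\rho\in(0,1)$ such that $\Pr[B_T(\delta)]\le2\rho^T$ for all $T\ge1$. Consequently $\hat F_\alpha^{(T)}\to F_\alpha$ in probability and almost surely.*

*Proof.* The bounded functions

$$
h_+=f_{\rm num}-(F_\alpha+\delta)f_{\rm den},\qquad h_-=(F_\alpha-\delta)f_{\rm den}-f_{\rm num}
$$

both have mean $-\delta\mu<0$ under $p$. Let $\rho$ be the larger of their two constants from Lemma 1. Outside an event of probability at most $2\rho^T$, both $S_T(h_+)$ and $S_T(h_-)$ are negative, that is,

$$
(F_\alpha-\delta)\,S_T(f_{\rm den})<S_T(f_{\rm num})<(F_\alpha+\delta)\,S_T(f_{\rm den}).
$$

These inequalities force $S_T(f_{\rm den})>0$, and division gives $|\hat F_\alpha^{(T)}-F_\alpha|<\delta$. This proves the bound, and with it convergence in probability.

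The probability that $B_T(\delta)$ occurs for some $T\ge n$ is at most $2\rho^n/(1-\rho)$, which tends to $0$. Taking $\delta=1,\frac12,\frac13,\dots$ gives almost sure convergence. ∎

**Remark 1.** Passive sampling, with $w_t=1$, is $1$-safe. By Theorem 1, its sample F-measure converges to the $F_\alpha$ of Definition 1. Our target is therefore the same as that of [9].

### 4.3 Application to OASIS

We can now deduce [9, Theorem 3], together with its almost sure form.

**Theorem 2.** *For every $0<\varepsilon\le1$, the OASIS estimate $\hat F_\alpha^{(T)}$ converges to $F_\alpha$ in probability and almost surely.*

*Proof.* Eqn. (1) gives $v_k^{(t)}\ge\varepsilon\omega_k>0$, and hence (B). For (A),

$$
\mathrm E[w_t\,g(x_t)\mid\mathcal F_{t-1}]=\sum_{k=1}^K v_k^{(t)}\,\frac{\omega_k}{v_k^{(t)}}\;\mathrm E_p[g\mid z\in P_k]=\mathrm E_p[g].
$$

Thus OASIS is $\varepsilon$-safe, and Theorem 1 applies. ∎

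**Remark 2.** Stratification is inessential. Drawing $z_t$ from any history-dependent mixture $q_t=\varepsilon p+(1-\varepsilon)q_t^\star$, with weight $p(z_t)/q_t(z_t)$, also satisfies (A) and (B). Moreover, neither property involves $\alpha$, so a single run estimates precision, recall and the F-measure consistently, whenever they are defined.

## 5. Extensions

The proof of the main theorem is complete. We add two further results, whose proofs are in the appendix.

### 5.1 An explicit error bound

Choosing $\lambda$ explicitly in Lemma 1 gives a bound that does not depend on the strata, the prior or the update rule.

**Theorem 3.** *For every $\varepsilon$-safe sampler, every $\delta>0$ and every $T\ge1$,*

$$
\Pr[B_T(\delta)]\le2\exp\!\big(-\varepsilon\mu T\,(1-e^{-2\delta^2})\big).
$$

This is a worst-case guarantee over all update rules. It does not measure the label savings achieved by a good one.

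### 5.2 Unbounded weights

On the way to their main theorem, Marchant and Rubinstein consider samplers that may violate (B) [9, Theorems 1 and 2]. There $x_t$ has conditional density $q_t$ and weight $w_t=p(x_t)/q_t(x_t)$, where $p$ now denotes the joint density of a pair and its label. For a function $f$, they assume that $q_t>0$ wherever $fp\neq0$, and that $\mathrm E\int f^2p^2/q_t\le C<\infty$ for all $t$. Integrating against $q_t$ turns these assumptions into

$$
\mathrm E[w_tf(x_t)\mid\mathcal F_{t-1}]=\mathrm E_p[f],\qquad \mathrm E\big[(w_tf(x_t))^2\big]\le C. \tag{5}
$$

When labels come from the oracle, its factor cancels in $w_t$, leaving the weight $p(z_t)/q_t(z_t)$ used in their F-measure estimator. Lemma 1 does not apply in this generality, but both results still follow without citing a strong law.

**Theorem 4.** *If $f$ satisfies (5) for all $t$, then $S_T(f)/T\to\mathrm E_p[f]$ almost surely. If $f_{\rm num}$ and $f_{\rm den}$ both do, then $\hat F_\alpha^{(T)}\to F_\alpha$ almost surely.*

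## 6. Related work

**Efficient evaluation.** The algorithm and its consistency theorem are due to Marchant and Rubinstein [9]. Their later paper [10] is the closest work to ours. It already establishes strong consistency, for a wider family of performance measures, and also proves a central limit theorem. What we contribute to Theorem 2 is therefore the proof. Marchant et al. [8, Section 3.2] rewrite precision and recall constraints as sign conditions on importance-weighted means, in order to test them sequentially. Our functions $h_\pm$ use the same rewriting. Schmutz et al. [12] deduce consistency from a deviation bound, for a linear risk estimator on data streams.

**Adaptive importance sampling (AIS).** Bounding the weights by mixing in the target distribution is Hesterberg's defensive sampling [6]. Property (A) underlies the martingale analyses of Oh and Berger [11] and of Delyon and Portier [4]. Exponential bounds for adaptively weighted sums appear in Beygelzimer et al. [1] and in Delyon and Portier [5], where they rest on conditional variance estimates.

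**Classical techniques.** The individual ingredients of our proof are standard. Trapping an estimator through the signs of a monotone estimating function is a textbook method [13, Lemma 5.10]. Lemma 1 follows Chernoff's method [2], and bounding an exponential by its chord is the opening step of Hoeffding [7]. Here the chord is taken in the weight alone, so that (A) finishes the calculation. One could cite the Azuma–Hoeffding inequality in place of Lemma 1. Its proof, however, needs the same steps together with centring and an estimate of the moment generating function. It also gives an exponent of order $\varepsilon^2\mu^2\delta^2T$, whereas Theorem 3 gives order $\varepsilon\mu\delta^2T$ for $\delta\le1$. The first part of Theorem 4 is a case of Rajchman's strong law [3, Theorem 5.1.2], and we claim no novelty for it.

## 7. Conclusions

The consistency of OASIS follows from the fact that its weights are unbiased and bounded. Clearing the denominator reduces the F-measure to two signs, and Bernoulli's inequality controls each sign however the sampler adapts. The one estimate (4) gives convergence in probability, almost sure convergence and exponentially small error probabilities.

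## Appendix

### Proof of Theorem 3

We use Hoeffding's lemma [7]: a random variable $Y$ with values in $[0,1]$ satisfies $\mathrm E[e^{s(Y-\mathrm EY)}]\le e^{s^2/8}$ for all real $s$.

Write $y=f_{\rm num}\in\{0,1\}$ and $b=f_{\rm den}\in[0,1]$. Since $b=1$ whenever $y=1$, we have $by=y$, and so

$$
h_\pm=b\,\big(\pm(y-F_\alpha)-\delta\big).
$$

Under the probability measure with density $b/\mu$ relative to $p$, the variable $y$ has mean $F_\alpha$. Apply (3) with $\theta=b$, and then Hoeffding's lemma under that measure:

$$
\mathrm E_p[e^{\lambda h_\pm}]-1\le\mathrm E_p\Big[b\,\big(e^{\pm\lambda(y-F_\alpha)-\lambda\delta}-1\big)\Big]\le\mu\,\big(e^{\lambda^2/8-\lambda\delta}-1\big).
$$

At $\lambda=4\delta$ the right-hand side equals $-\mu(1-e^{-2\delta^2})<0$. With this choice, the constant in (4) satisfies $\rho\le1-\varepsilon\mu(1-e^{-2\delta^2})$ for both $h_+$ and $h_-$. The claim follows from the proof of Theorem 1 and the inequality $1-a\le e^{-a}$. ∎

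### Proof of Theorem 4

Put $U_t=w_tf(x_t)-\mathrm E_p[f]$ and $A_T=\frac1T\sum_{t\le T}U_t$, and let $\|\cdot\|$ denote the $L^2$ norm. By (5), $\|U_t\|\le\sqrt C$, and $\mathrm E[U_sU_t]=\mathrm E\big[U_s\,\mathrm E[U_t\mid\mathcal F_{t-1}]\big]=0$ for $s<t$. Hence $\|A_T\|\le\sqrt{C/T}$.

Since $A_{T+1}-A_T=(U_{T+1}-A_T)/(T+1)$, the Cauchy–Schwarz inequality gives

$$
\mathrm E\,\big|A_{T+1}^2-A_T^2\big|\le\|A_{T+1}-A_T\|\,\|A_{T+1}+A_T\|\le4C\,T^{-3/2}.
$$

The right-hand side is summable, so $\sum_T|A_{T+1}^2-A_T^2|$ is almost surely finite and $A_T^2$ converges almost surely. As $\mathrm E[A_T^2]\to0$, Fatou's lemma shows that the limit is $0$. This proves the first claim. The second follows by dividing the limits for $f_{\rm num}$ and $f_{\rm den}$, since $\mu>0$. ∎
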